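# A short proof of triple robustness for linked data, with a corrected efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linking a primary study to a second database can supply unmeasured confounders, but usually for only some of the units. Luo, Zhang and Li (2023) proposed an estimator of the average treatment effect for this setting, and their main theorem states that it is triply robust and locally efficient. We give a short, self-contained analysis in which one unbiasedness identity yields consistency, the asymptotic variance and the efficiency bound. The bound is read off from submodels along which the treatment effect is exactly linear. We prove the robustness assertion and the stated asymptotic variance in full. The efficiency assertion is false as stated. It holds if the treatments and outcomes of unlinked units are unobserved. When they are observed, as in the original setting, we give a counterexample and a necessary and sufficient condition. One additional term restores efficiency while preserving triple robustness.

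*Keywords:* Average treatment effect; Efficiency bound; Linked data; Missing confounder.

## 1 Introduction

Observational studies often lack variables that are needed to control confounding. A second database may record them, and linking the two sources produces a cohort with complete information. Since this cohort need not represent the study population, an estimator of the average treatment effect (ATE) must adjust for selection as well as for confounding. Sun et al. (2022) did so by weighting twice. Luo et al. (2023) combined four working models in one estimator. Their Theorem 3 asserts that it is consistent and asymptotically normal when any one of three pairs of models is correct, and efficient when all four are correct.

The problem belongs to the theory of missing covariates developed by Robins et al. (1994), which converts a complete-data influence function, such as that of Hahn (1998), into one for the observed data. Zeng et al. (2023) obtained the efficient influence function (EIF) when unselected units contribute only some covariates. For two-phase designs that record treatment and outcome on everyone, Qiu et al. (2026) presented the EIF and the variance penalty for a suboptimal augmentation. The most direct proofs we know are those of Bolouri (2026), who studied confounders missing in two stages. There, robustness follows by iterated conditioning, and efficiency follows separately from the complete-data EIF and an orthogonal decomposition of the tangent space.

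This paper obtains robustness and efficiency from a single identity, applied three times. At the limits of the working models, it gives consistency. At nearby parameter values, it shows that estimating correct working models has no first-order effect. Under a suitable perturbation of the true distribution, it shows that the ATE is exactly linear in the perturbation, which gives the efficiency bound. This last step differentiates no nuisance function and assumes no previously derived influence function.

The argument also shows that one part of the original theorem cannot be proved. The estimator has the variance that Luo et al. (2023) state, but this variance generally exceeds the efficiency bound for their data, because the estimator discards the treatments and outcomes of unlinked units. The ratio can be arbitrarily large, and the loss is positive in their own continuous-outcome simulation. We determine exactly when the efficiency assertion holds, and we give a modified estimator with both asserted properties. All references to their paper concern the arXiv version of September 2023.

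Section 2 gives the setting and the identity, and Section 3 states the main results. Section 4 presents two extensions and compares the proof with earlier ones. Section 5 contains the counterexamples, and Section 6 closes the paper. All proofs appear in the Supplementary Material below.

## 2 Notation, assumptions, and identification

Let $Z$ be a binary treatment, let $Y_0$ and $Y_1$ be integrable potential outcomes, and let $Y=Y_Z$. The ATE is $\tau=\mathbb E(Y_1-Y_0)$. Covariates $X$ are recorded for every unit, whereas covariates $V$ are recorded only when the linkage indicator $R$ equals one. Write
$$F=(X,V,Z,Y),\qquad L=(X,Z,Y).$$
The data are $n$ independent copies of $O=(L,R,RV)$.

We denote the selection probability by $\rho=\mathrm{pr}(R=1\mid X)$, the propensity score by $\pi=\mathrm{pr}(Z=1\mid X,V)$, and the outcome means by $\mu_z=\mathbb E(Y\mid Z=z,X,V)$. The following four assumptions are those of Luo et al. (2023).

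**Assumption 1.** $R$ is independent of $(V,Z,Y)$ given $X$.

**Assumption 2.** $Z$ is independent of $(Y_0,Y_1)$ given $(X,V)$.

**Assumption 3.** $0<\pi<1$.

**Assumption 4.** $\rho>0$.

Put $m=\mu_1-\mu_0$ and $h=\mathbb E(m\mid X)$. Assumptions 2 and 3 give $\mu_z=\mathbb E(Y_z\mid X,V)$, so $\tau=\mathbb E(m)=\mathbb E(h)$.

For arbitrary functions $\bar\rho(X)>0$, $\bar\pi(X,V)\in(0,1)$, $\bar\mu_z(X,V)$ and $\bar h(X)$, define
$$
\bar D=\bar\mu_1-\bar\mu_0+\frac{Z(Y-\bar\mu_1)}{\bar\pi}-\frac{(1-Z)(Y-\bar\mu_0)}{1-\bar\pi},
\qquad
\bar\varphi=\bar h+\frac R{\bar\rho}(\bar D-\bar h). \tag{1}
$$
We write $D$ and $\varphi$ when the true functions are used. Both are integrable because $Y_0$ and $Y_1$ are. Everything below rests on the next result, which is the usual double robustness property (Bang and Robins, 2005) applied twice.

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

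*(a) If $\bar\pi=\pi$ or $(\bar\mu_0,\bar\mu_1)=(\mu_0,\mu_1)$, then $\mathbb E(\bar D\mid X,V)=m$.*

*(b) If, in addition, $\bar\rho=\rho$ or $\bar h=h$, then $\mathbb E(\bar\varphi)=\tau$ whenever $\bar\varphi$ is integrable.*

## 3 Estimation

### 3.1 Semiparametric estimation

Consider parametric working models $\rho(X;\alpha)$, $\pi(X,V;\beta)$ and $\mu_z(X,V;\gamma)$, together with an imputation model $f(V\mid X;\theta)$ for the density of $V$ given $X$ with respect to a measure $\nu$. The last two models determine
$$h(X;\gamma,\theta)=\int\{\mu_1(X,v;\gamma)-\mu_0(X,v;\gamma)\}f(v\mid X;\theta)\,\nu(dv).$$
Let $\eta=(\alpha,\beta,\gamma,\theta)$, and let $\varphi(O;\eta)$ be $\bar\varphi$ evaluated at these working functions. The parameter $\alpha$ is estimated from $(R,X)$, and the others from the linked cohort. With $\mathbb P_n$ denoting the sample mean, the estimator of Luo et al. (2023) is
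$$\widehat\tau_{\rm tr}=\mathbb P_n\varphi(O;\widehat\eta).$$

Let $\eta^\star$ be the probability limit of $\widehat\eta$. A working model is *correct* if it equals the true function at $\eta^\star$. We write $\mathcal M_{\rm union}$ for the union of three models:

- $\mathcal M_1$: the selection and propensity score models are correct.
- $\mathcal M_2$: the selection and outcome models are correct.
- $\mathcal M_3$: the outcome and imputation models are correct.

The original theorem assumes standard regularity conditions without listing them. We use the usual conditions for a smooth two-step estimator (Newey and McFadden, 1994).

**Assumption 5.** (a) $\widehat\eta-\eta^\star=\mathbb P_n\ell+o_p(n^{-1/2})$ for a mean-zero, square-integrable function $\ell(O)$. (b) On a closed ball around $\eta^\star$, the denominators in $\varphi(O;\eta)$ are positive, and $\varphi(O;\eta)$ is continuously differentiable in $\eta$ with gradient bounded by an integrable function. (c) $\mathbb E\{\varphi(O;\eta^\star)^2\}<\infty$.

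### 3.2 Triply robust estimation

Efficiency depends on what is recorded for an unlinked unit. We treat two cases together by writing
$$O_W=(W,R,RF),\qquad W=X\ \text{ or }\ W=L.$$
Thus $O_L$ is the observation $O$, while $O_X$ omits the treatment and outcome when $R=0$. The estimator $\widehat\tau_{\rm tr}$ uses only $O_X$.

We use the standard definition of efficiency (van der Vaart, 1998, Section 25.3). Apart from positivity and integrability, Assumptions 1–4 leave two components unrestricted: the law of $F$ and the law of $R$ given $X$. Their scores are functions $s(F)$ and $u(R,X)$ with $\mathbb E(s)=0$ and $\mathbb E(u\mid X)=0$. As usual, we take $s$ and $u$ bounded, since these are dense among the square-integrable ones. The corresponding score for $O_W$ is
$$S=\mathbb E(s+u\mid O_W)=Rs+(1-R)\mathbb E(s\mid W)+u. \tag{2}$$

The EIF is the function $\psi$ in the $L_2$-closure of these scores such that, for each $S$, the ATE has derivative $\mathbb E(\psi S)$ along a submodel with score $S$. The efficiency bound is $\mathbb E(\psi^2)$. An estimator is *efficient*, meaning regular with normal limit of this variance, if and only if it equals $\tau+\mathbb P_n\psi+o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 25.23).

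Define
$$\psi_W=\mathbb E(D\mid W)+\frac R\rho\{D-\mathbb E(D\mid W)\}-\tau,\qquad a=\mathbb E(D\mid L)-h.$$
Theorem 1(a) gives $\mathbb E(D\mid X)=h$, and hence
$$\psi_X=\varphi-\tau,\qquad \psi_L=\psi_X+(1-R/\rho)\,a,\qquad \mathbb E(a\mid X)=0. \tag{3}$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $\mathbb E(\varphi^2)<\infty$. For both $W=X$ and $W=L$, the EIF for the ATE based on $O_W$ is $\psi_W$. The two bounds differ by*
$$\mathbb E(\psi_X^2)-\mathbb E(\psi_L^2)=\mathbb E\Big(\frac{1-\rho}{\rho}\,a^2\Big). \tag{4}$$

We can now state the main theorem in its correct form.

**Theorem 3.** *Suppose that Assumptions 1–5 hold.*

*(a) Under $\mathcal M_{\rm union}$, the estimator $\widehat\tau_{\rm tr}$ is consistent, and $n^{1/2}(\widehat\tau_{\rm tr}-\tau)$ converges in distribution to a mean-zero normal variable.*

*(b) If all four working models are correct, then $\widehat\tau_{\rm tr}=\tau+\mathbb P_n\psi_X+o_p(n^{-1/2})$. Its asymptotic variance is $\mathbb E\{(\varphi-\tau)^2\}$, and it is efficient for the data $O_X$.*

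*(c) If all four working models are correct, then $\widehat\tau_{\rm tr}$ is efficient for the data $O$ if and only if $(1-\rho)a=0$ almost surely.*

Part (a) is the first assertion of the original theorem, and part (b) gives the variance claimed there. The original efficiency assertion concerns $O$ and omits the condition in part (c).

The gap lies at the end of the proof of Theorem 2 of Luo et al. (2023), where $\psi_X$ is said, without verification, to belong to the tangent space. This would be automatic if the law of $O$ were unrestricted. However, Assumption 1 forces $R$ and $(Z,Y)$ to be independent given $X$.

As in the original proofs, we take $h(X;\gamma,\theta)$ to be an exact integral. Replacing it by an average of $K$ independent imputations per unit adds a mean of terms that are independent and centered given the data. Suppose that their average conditional variance is $v_n/K$, where $v_n\to v<\infty$ in probability. If $K\to\infty$, the addition is $o_p(n^{-1/2})$ by Chebyshev's inequality. If $K$ is fixed and the conditional Lindeberg condition holds, it adds an independent $N(0,v/K)$ variable to the limit, so part (a) is unaffected.

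## 4 Extensions and connections

### 4.1 A triply robust estimator that attains the bound

Equation (3) identifies the missing term. Given a working model $a(L;\kappa)$ and an estimator $\widehat\kappa$, let
$$g(O;\alpha,\kappa)=\Big\{1-\frac R{\rho(X;\alpha)}\Big\}a(L;\kappa),\qquad T_n=\mathbb P_n\,g(O;\widehat\alpha,\widehat\kappa).$$
Adding an estimator of zero to reduce variance is also the strategy of Yang and Ding (2020). Under $\mathcal M_3$, however, $T_n$ need not converge to zero. We therefore use the thresholding device familiar from Hodges' estimator:
$$\widehat\tau_{\rm aug}=\widehat\tau_{\rm tr}+T_n\,\mathbb I(|T_n|\le n^{-1/4}).$$

**Theorem 4.** *Suppose that Assumptions 1–5 hold, and that Assumption 5 also holds with $g$ and $(\alpha,\kappa)$ in place of $\varphi$ and $\eta$. Then $\widehat\tau_{\rm aug}$ is consistent and asymptotically normal under $\mathcal M_{\rm union}$, whether or not the model for $a$ is correct. If all five working models are correct, it is efficient for the data $O$.*

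If $Y$ is binary, or if $\gamma$ specifies the whole conditional law of $Y$, the original working models determine the law of $F$ given $X$ and hence determine $a$. One can then take $\kappa=(\beta,\gamma,\theta)$, and no further model is needed.

### 4.2 Flexible estimation of the nuisance functions

The calculation behind Theorem 1 also covers nonparametric estimates. Let $\widehat\varphi$ be (1) evaluated at estimates $(\widehat\rho,\widehat\pi,\widehat\mu_0,\widehat\mu_1,\widehat h)$, and let $\|\cdot\|$ be the $L_2$-norm under the true law.

**Proposition 5.** *Suppose that Assumptions 1–4 hold and that $\widehat\rho$, $\widehat\pi$ and $1-\widehat\pi$ exceed a fixed positive constant. Suppose also that $\varphi$ and $\widehat\varphi$ lie in a fixed Donsker class, that $\|\widehat\varphi-\varphi\|=o_p(1)$, and that*
$$\|\widehat\rho-\rho\|\,\|\widehat h-h\|+\|\widehat\pi-\pi\|\sum_{z=0}^1\|\widehat\mu_z-\mu_z\|=o_p(n^{-1/2}). \tag{5}$$
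*Then $\mathbb P_n\widehat\varphi=\tau+\mathbb P_n\psi_X+o_p(n^{-1/2})$.*

Condition (5) involves each outcome mean separately. Theorem 4 of Luo et al. (2023) imposes rates only on their difference $m$, which Section 5.1 shows to be insufficient.

### 4.3 Connection with existing proofs

The formulas in Theorem 2 are known. The function $\psi_X$ follows from Lemma 1 of Zeng et al. (2023), $\psi_L$ is an instance of the formula of Robins et al. (1994), and (4) is a case of Lemma 3.2 of Qiu et al. (2026). Our proofs use none of these results.

Several ideas in the proof also have precedents. Theorem 1 uses the same conditioning as Proposition 2 of Bolouri (2026). It is well known that double robustness removes the first-order effect of nuisance estimation; see, for example, Vermeulen and Vansteelandt (2015). Holding the propensity score fixed when computing an influence function is a standard device (Hahn, 1998; van der Laan and Robins, 2003). Chen et al. (2026) study the general relation between orthogonality and pathwise differentiability.

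The simplification comes from the submodel (S3), which is arranged so that Theorem 1 gives the ATE along it exactly. This replaces the three-term pathwise differentiation of Luo et al. (2023). It also replaces the two inputs of the missing-data route, namely the complete-data EIF and either a general projection theorem or a decomposition of the tangent space. No remainder in the ATE has to be bounded. The proof therefore needs only a finite variance and, unlike that of Bolouri (2026), no uniform lower bounds on the probabilities.

## 5 Numerical examples

### 5.1 A binary counterexample

Let $X$ be constant, and let $V,Z,Y_0,Y_1$ be independent Bernoulli$(1/2)$ variables. Let $R$ be an independent Bernoulli$(\rho)$ variable with $0<\rho<1$. Use saturated working models fitted by maximum likelihood, so that all four are correct and Assumptions 1–5 hold. Then $\tau=h=0$ and
$$D=(2Z-1)(2Y-1)\in\{-1,1\}.$$
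Hence $\psi_X=RD/\rho$ and $\psi_L=D$. The asymptotic variance of $\widehat\tau_{\rm tr}$ is $1/\rho$, whereas the efficiency bound is $1$.

The failure can be checked without Theorem 2. With $\widehat\rho=\mathbb P_nR$, consider
$$\widehat\tau_{\rm tr}+\mathbb P_n\{(1-R/\widehat\rho)(2Z-1)(2Y-1)\}.$$
This is a smooth function of the cell frequencies, and it returns the ATE at every nearby law in the model. It is therefore regular. At the stated law its influence function is $RD/\rho+(1-R/\rho)D=D$, which has variance $1$. Both variances are continuous in the cell probabilities, so the strict inequality persists at nearby laws under which $V$ is a confounder.

For the claim in Section 4.2, use the true selection probability and imputation density, and set $\widehat\pi=\widehat\mu_0=\widehat\mu_1=1/2+\epsilon_n$ with $\epsilon_n=n^{-1/8}/4$. These constant estimates satisfy the conditions of Theorem 4 of Luo et al. (2023); all three error products there vanish because $\widehat m=m$ and $\widehat\rho=\rho$. Yet by (S1) the bias is $\epsilon_n^2/(1/4-\epsilon_n^2)$. This is of order $n^{-1/4}$, while the standard deviation is of order $n^{-1/2}$.

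### 5.2 The original simulation design

In the continuous-outcome simulation of Luo et al. (2023), $(X,V)$ is nondegenerate Gaussian, the outcome errors are standard normal, and
$$m=2+2X+V,\qquad \pi=\mathrm{expit}(0.5+0.5X+0.6V),\qquad \rho=\mathrm{expit}(0.75+0.5X).$$
The inverse probabilities grow at most exponentially, so $\mathbb E(\varphi^2)<\infty$. Since $\mathbb E(D\mid X,V,Z)=m$,
$$\mathbb E(aZ\mid X)=\mathrm{cov}(D,Z\mid X)=\mathrm{cov}(m,\pi\mid X)>0,$$
where the inequality holds because $m$ and $\pi$ are strictly increasing in $V$. Thus $a$ is not almost surely zero. As $\rho<1$, the loss (4) is positive.

## 6 Discussion

One unbiasedness identity accounts for the robustness of $\widehat\tau_{\rm tr}$, its asymptotic variance and the efficiency bound. The estimator is locally efficient for the data it uses. The treatments and outcomes of unlinked units carry further information, whose value is given by (4).

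Theorem 4 recovers this information. Like the original theorem, it describes the limit at each fixed law. We do not claim a uniform normal approximation when the selection model is only slightly wrong, and inference in that regime remains to be studied.

# Supplementary Material

Sections S1–S3 form the complete proof of the main theorem. Sections S4 and S5 treat the extensions.

## S1 The proof of Theorem 1

We have $\mathbb E\{Z(Y-\bar\mu_1)\mid X,V\}=\pi(\mu_1-\bar\mu_1)$, and similarly for the control arm. Therefore
$$\mathbb E(\bar D\mid X,V)=m+e,\qquad e=(\bar\pi-\pi)\Big(\frac{\bar\mu_1-\mu_1}{\bar\pi}+\frac{\bar\mu_0-\mu_0}{1-\bar\pi}\Big). \tag{S1}$$
Either condition in (a) makes $e=0$, which proves (a).

Assumption 1 gives $\mathbb E(R\mid F)=\rho$. When $e=0$, conditioning successively on $F$, $(X,V)$ and $X$ yields
$$\mathbb E(\bar\varphi\mid X)=\bar h+\frac{\rho}{\bar\rho}(h-\bar h). \tag{S2}$$
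Either condition in (b) makes this equal to $h$, whose mean is $\tau$. ∎

## S2 The proof of Theorem 2

Write $q=\mathbb E(D\mid W)$, so that $\psi_W=(D-\tau)+(R/\rho-1)(D-q)$. Given $F$, the factor $R/\rho-1$ has mean zero and variance $(1-\rho)/\rho$. Hence
$$\mathbb E(\psi_W^2)=\mathrm{var}(D)+\mathbb E\Big\{\frac{1-\rho}\rho\,\mathrm{var}(D\mid W)\Big\}.$$
This is finite for $W=X$ by hypothesis. The identity $\mathrm{var}(D\mid X)=\mathbb E\{\mathrm{var}(D\mid L)+a^2\mid X\}$ then gives finiteness for $W=L$ and proves (4).

### S2.1 A submodel along which the ATE is linear

Fix bounded $s$ and $u$ as in (2), and put $r=\mathbb E(s\mid X,V,Z)-\mathbb E(s\mid X,V)$. Multiply the law of $(F,R)$ successively by the three factors of
$$\{1+t(s-r)\}\,(1+tr)\,(1+tu). \tag{S3}$$
For small $|t|$ each factor lies in $[1/2,3/2]$, so positivity and integrability are preserved. Assumption 1 is preserved because each factor is a function of $F$ or of $(R,X)$. Assumption 2 is met by drawing each $Y_z$ from the new law of $Y$ given $(Z=z,X,V)$, independently of $Z$ given $(X,V)$.

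The first factor has mean one. Its conditional mean given $(X,V,Z)$ is $1+t\,\mathbb E(s\mid X,V)$, which does not involve $Z$, so it leaves the propensity score unchanged. Theorem 1(a) therefore applies under the new law with $\bar D=D$. It shows that the new ATE is the new mean of $D$, namely $\tau+t\,\mathbb E\{D(s-r)\}$.

Since $\pi$ is unchanged, $r$ still has mean zero given $(X,V)$, and the second factor alters only the propensity score. The third alters only the selection probability. Neither affects the ATE. Finally, $\mathbb E(D\mid X,V,Z)=m$ gives $\mathbb E(Dr)=\mathbb E(mr)=0$. The ATE under (S3) is thus exactly
$$\tau_t=\tau+t\,\mathbb E(Ds).$$

### S2.2 Canonical gradient

The product (S3) is $1+t(s+u)+O(t^2)$ uniformly. The likelihood ratio for $O_W$ is its conditional mean, $1+tS+O(t^2)$, so the submodel has score $S$. By Assumption 1, $\mathbb E(\psi_W\mid F)=D-\tau$ and $\mathbb E(\psi_W\mid R,X)=h-\tau$. As $\psi_W$ is a function of $O_W$,
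$$\mathbb E(\psi_WS)=\mathbb E(\psi_Ws)+\mathbb E(\psi_Wu)=\mathbb E(Ds)=\frac{d\tau_t}{dt}.$$

It remains to show that $\psi_W$ is a limit of scores. Write $\psi_W=b+Rc$, where $b=q-\tau$ and $c=(D-q)/\rho$. Then $\mathbb E(c\mid W)=0$, and both $\mathbb E(b^2)$ and $\mathbb E(\rho c^2)$ are finite. If $b$ and $c$ are bounded, the choice $s=b+c$, $u=0$ in (2) gives $S=\psi_W$.

In general, let $b_k$ and $c_k$ be their truncations at $\pm k$, and take $u=0$ and $s=b_k-\mathbb E(b_k)+c_k-\mathbb E(c_k\mid W)$. The score is $S_k=b_k-\mathbb E(b_k)+R\{c_k-\mathbb E(c_k\mid W)\}$, and
$$\mathbb E\{(S_k-\psi_W)^2\}=\mathrm{var}(b_k-b)+\mathbb E\{\rho\,\mathrm{var}(c_k-c\mid W)\}\le\mathbb E\{(b_k-b)^2+\rho(c_k-c)^2\}.$$
The right side tends to zero by dominated convergence. Hence $\psi_W$ is the EIF. ∎

## S3 The proof of Theorem 3

Let $M(\eta)=\mathbb E\varphi(O;\eta)$. Assumption 5(b) permits differentiation under the expectation. The gradient of $\varphi$ is continuous on a compact ball and has an integrable envelope, so its sample mean converges uniformly in probability to the continuous function $\nabla M$ (Newey and McFadden, 1994, Lemma 2.4). The mean value theorem and Assumption 5(a) now give
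$$\widehat\tau_{\rm tr}=\mathbb P_n\{\varphi(O;\eta^\star)+\nabla M(\eta^\star)^{\mathsf T}\ell\}+o_p(n^{-1/2}). \tag{S4}$$

Each $\mathcal M_j$ supplies both conditions of Theorem 1. The correct pair is $(\pi,\rho)$ under $\mathcal M_1$, $(\mu,\rho)$ under $\mathcal M_2$, and $(\mu,h)$ under $\mathcal M_3$. Thus $M(\eta^\star)=\tau$, and (a) follows from (S4) and the central limit theorem.

Suppose that all four models are correct. Varying $(\alpha,\beta)$ alone keeps $(\mu,h)$ correct, and varying $(\gamma,\theta)$ alone keeps $(\pi,\rho)$ correct. By Theorem 1, $M$ remains equal to $\tau$ in both cases. Hence $\nabla M(\eta^\star)=0$, and (S4) becomes $\widehat\tau_{\rm tr}=\tau+\mathbb P_n\psi_X+o_p(n^{-1/2})$.

Theorem 2 with $W=X$ completes (b). With $W=L$, it shows that efficiency holds exactly when $\psi_X=\psi_L$ almost surely. By (3), $\mathbb E\{(\psi_L-\psi_X)^2\}=\mathbb E\{(1-\rho)a^2/\rho\}$, which proves (c). ∎

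## S4 The proof of Theorem 4

Assumption 1 gives
$$N(\alpha,\kappa):=\mathbb E\,g(O;\alpha,\kappa)=\mathbb E\Big[\Big\{1-\frac{\rho}{\rho(X;\alpha)}\Big\}\mathbb E\{a(L;\kappa)\mid X\}\Big].$$
The argument for (S4) shows that $T_n$ is asymptotically linear about $N^\star=N(\alpha^\star,\kappa^\star)$. If $N^\star\ne0$, then $\widehat\tau_{\rm aug}=\widehat\tau_{\rm tr}$ with probability tending to one. If $N^\star=0$, then $T_n=O_p(n^{-1/2})$, so $\widehat\tau_{\rm aug}=\widehat\tau_{\rm tr}+T_n$ with probability tending to one. In either case $\widehat\tau_{\rm aug}$ is asymptotically linear about $\tau$ under $\mathcal M_{\rm union}$, which proves the first claim.

Suppose that all five models are correct. Since $\mathbb E(a\mid X)=0$, the function $N$ vanishes whenever $\alpha=\alpha^\star$ or $\kappa=\kappa^\star$. Its value and gradient at $(\alpha^\star,\kappa^\star)$ are therefore zero, and
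$$T_n=\mathbb P_n\{(1-R/\rho)a\}+o_p(n^{-1/2}).$$
Theorem 3(b) and (3) give $\widehat\tau_{\rm aug}=\tau+\mathbb P_n\psi_L+o_p(n^{-1/2})$. Efficiency follows from Theorem 2. ∎

## S5 The proof of Proposition 5

Retaining the term $e$ of (S1) in the derivation of (S2) gives
$$\mathbb E(\bar\varphi)-\tau=\mathbb E\Big\{\frac{(\bar\rho-\rho)(\bar h-h)+\rho e}{\bar\rho}\Big\}.$$
Let $\mathbb P$ denote expectation over a new observation with the estimates held fixed. The Cauchy–Schwarz inequality, the lower bounds and (5) yield $\mathbb P\widehat\varphi-\tau=o_p(n^{-1/2})$.

If random functions $\widehat\varphi$ lie in a Donsker class and $\|\widehat\varphi-\varphi\|=o_p(1)$, then $(\mathbb P_n-\mathbb P)(\widehat\varphi-\varphi)=o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.24). The result now follows from
$$\mathbb P_n\widehat\varphi-\tau=\mathbb P_n\psi_X+(\mathbb P_n-\mathbb P)(\widehat\varphi-\varphi)+(\mathbb P\widehat\varphi-\tau).\qquad ∎$$
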